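# The Projection Cost of Parallel Algorithms for Split Feasibility with Many Low-dimensional Output Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized multiple-set split feasibility problem with $N$ output sets of fixed dimension $d\ge2$. The operators and a bounded convex constraint set in the domain are known. The output sets are accessible only through metric projections, and only these projections are counted. We show that the variational inequality associated with a given contraction can be solved to residual and gap $\varepsilon$ in a number of parallel rounds polylogarithmic in $N/\varepsilon$, using $N^{(d+2)/4}$ projections up to logarithmic factors. No constraint qualification is needed. The exponent $(d+2)/4$ is optimal for polylogarithmically many rounds, even for randomized algorithms and for feasibility alone at accuracy $1/N$. A sequential algorithm needs only $N$ projections up to a logarithmic factor. Thus parallelism costs only logarithmic factors for planar sets, and has a polynomial price from dimension three on. We apply the upper bound to linear optimal control with convex control and state constraints.

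2020 *Mathematics Subject Classification.* 90C25, 68Q25, 47J25, 52A27.

*Key words and phrases.* split feasibility, parallel algorithm, oracle complexity, discrete optimal control.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space and $\mathcal C\subset\mathcal H$ a closed convex set. For $j=1,\dots,N$, let $\mathcal A_j\colon\mathcal H\to\mathbb R^{d_j}$ be a bounded linear operator and $\mathcal Q_j\subset\mathbb R^{d_j}$ a closed convex set, where $d_j\le d$. We consider the problem

$$\text{(GSFP)}\qquad\text{find }x\in\Omega:=\mathcal C\cap\bigcap_{j=1}^N\mathcal A_j^{-1}(\mathcal Q_j).$$

This is the generalized multiple-set split feasibility problem of Thuy and Nghia [20] with finite-dimensional output spaces. We write $\mathcal C$ for the intersection of the domain constraints and repeat an operator once for each of its sets, which gives the form used in [17]. Given a contraction $\mathcal F$ with coefficient $\tau$, the viscosity method [12] selects the unique $x^*\in\Omega$ satisfying

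$$\text{(VIP)}\qquad\langle x^*-\mathcal Fx^*,x^*-u\rangle\le0,\quad\forall\,u\in\Omega.$$

We call $x\in\mathcal C$ an *$\varepsilon$-solution* if its residual and its gap are at most $\varepsilon$:

$$\max_j\operatorname{dist}(\mathcal A_jx,\mathcal Q_j)\le\varepsilon,\qquad\sup_{u\in\Omega}\langle x-\mathcal Fx,x-u\rangle\le\varepsilon.\tag{1.1}$$

In the control application of [20], the dimension $d$ is small and $N$ grows with the horizon. We ask how much can be gained in this regime by projecting in parallel.

An *algorithm* knows $\mathcal C$, $\mathcal F$ and the operators. In each *round* it chooses finitely many pairs $(j,v)$, depending on the answers of earlier rounds, and receives the projections $P_{\mathcal Q_j}v$. We count rounds and projections. As usual in oracle complexity, all other computation is free.

*Earlier results.* (a) The CQ method [3] and its multiple-set versions [4, 17] project onto each set once per round. So does the algorithm of [20], which takes a self-adaptive step towards the most violated constraint and then a viscosity step. It converges strongly to $x^*$, but no rate is given. Accelerated splitting methods for strongly convex minimization have error $O(1/n)$ after $n$ rounds when Lagrange multipliers exist [5]. Such guarantees give a number of rounds polynomial in $1/\varepsilon$.

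(b) Cutting-plane methods [11, 14] depend only logarithmically on $1/\varepsilon$. For problems made of linearly coupled low-dimensional pieces, Dong, Jiang, Lee, Padmanabhan and Ye [6] obtained a number of oracle calls nearly linear in $\sum_jd_j$. Their result bounds the total number of calls and does not give polylogarithmically many rounds.

(c) At the other extreme, each bounded set can be replaced in one round by a polytope with $O(\varepsilon^{-(d-1)/2})$ facets or vertices [1, 7]. For separable convex minimization, Hochbaum and Shanthikumar [10] refine piecewise linear models in logarithmically many stages, with model sizes depending on the subdeterminants of the constraint matrix.

(d) The parallel lower bounds of [2, 13] hide directions in a space of large dimension. They do not apply when every unknown set has fixed dimension.

We determine the exponent of $N$ in the cost of solving the problem in polylogarithmically many rounds. Normalize the data as in Assumption 3.1, fix $d\ge2$, and put

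$$L:=\log\frac{2N}{(1-\tau)\varepsilon}.$$

We prove the following.

- An $\varepsilon$-solution can be found in $O(L^2)$ rounds with $O(N^{(d+2)/4}L^3)$ projections (Theorem 3.5).
- With no limit on rounds, $O(NL)$ projections suffice (Theorem 3.6).
- If $d\ge3$ and $n\log N\le cN^{1/3}$, every $n$-round algorithm that reaches residual $1/N$ with probability at least $2/3$ needs, in the worst case, at least
$$c\,N^{(d+2)/4}(n\log N)^{-(3d-2)/4}$$
projections, where $c=c(d)>0$ (Theorem 4.1).

In particular, with one projection per set per round, polylogarithmically many rounds suffice for $d\le2$, while a power of $N$ is necessary for every $d\ge3$.

Section 2 contains the geometric lemmas. Section 3 presents the algorithm and its analysis, and Section 4 proves the lower bound. Section 5 combines the two bounds, and Section 6 treats optimal control.

## 2. Preliminaries

Logarithms are to base two, and constants in $O(\cdot)$ depend only on $d$. We write $\mathbb B$ for the closed Euclidean unit ball. Since a line embeds in the plane, we assume $d_j\ge2$. Recall that for a nonempty closed convex set $\mathcal Q$,

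$$\langle v-P_{\mathcal Q}v,w-P_{\mathcal Q}v\rangle\le0,\quad\forall\,w\in\mathcal Q.\tag{2.1}$$

**Lemma 2.1.** *Let $G$ be a bounded convex set of dimension $M\ge1$ with centroid $c$, volumes being taken in its affine hull.*

(i) (Grünbaum [9]) *A half-space of the affine hull with $c$ on its boundary contains at most the fraction $1-1/\mathrm e$ of the volume of $G$.*

(ii) (Minkowski) *For $z\in G$, the point $c+(c-z)/M$ belongs to the closure of $G$.*

**Lemma 2.2** (Sion [19]). *Let $\mathcal M$ and $\mathcal S$ be nonempty convex subsets of Euclidean spaces, with $\mathcal S$ compact. If $f\colon\mathcal M\times\mathcal S\to\mathbb R$ is continuous, convex in the first variable and concave in the second, then $\inf_{\mathcal M}\sup_{\mathcal S}f=\sup_{\mathcal S}\inf_{\mathcal M}f$.*

The next lemma chooses a norm in each output space. Its proof is a minimax argument of the kind used in factorization theorems for operators.

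**Lemma 2.3.** *Let $X,Y\subset\prod_{j=1}^N\mathbb R^{d_j}$ be nonempty and bounded, and let $\Gamma>0$. Suppose that $\sum_j|\langle x_j,y_j\rangle|\le\Gamma$ for all $x\in X$ and $y\in Y$. Then there are symmetric positive definite matrices $T_j$ such that*

$$\sum_j\|T_jx_j\|^2\le1\quad(x\in X),\qquad\sum_j\|T_j^{-1}y_j\|^2\le4dN\Gamma^2\quad(y\in Y).$$

*Proof.* Let $\mathcal S_X$ be the closed convex hull of the tuples $(x_jx_j^\top)_j$, $x\in X$, and define $\mathcal S_Y$ similarly. For $S\in\mathcal S_X$, $R\in\mathcal S_Y$ and a tuple $M$ of symmetric positive definite matrices, put

$$f(M;S,R)=\sum_j\big(\operatorname{tr}M_jS_j+\operatorname{tr}M_j^{-1}R_j\big).$$

This function is convex in $M$ and linear in $(S,R)$. Since $\sum_j\langle x_j,y_j\rangle^2\le\Gamma^2$, bilinearity gives $\sum_j\operatorname{tr}S_jR_j\le\Gamma^2$.

Take $M_j=t_j(S_j+\delta I)^{-1}$, let $\delta\downarrow0$, and optimize over $t_j>0$. This gives

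$$\inf_Mf(M;S,R)\le2\sum_j\sqrt{d\operatorname{tr}S_jR_j}\le2\sqrt{dN}\,\Gamma.$$

By Lemma 2.2, there are $M$ and $\alpha,\beta>0$ with $\alpha+\beta=4\sqrt{dN}\,\Gamma$ such that $\sum_j\langle M_jx_j,x_j\rangle\le\alpha$ on $X$ and $\sum_j\langle M_j^{-1}y_j,y_j\rangle\le\beta$ on $Y$. Set $T_j=(M_j/\alpha)^{1/2}$ and use $\alpha\beta\le4dN\Gamma^2$. □

We use the following form of the centre-of-gravity method [11, 14]. Its cost does not depend on the objective function.

**Lemma 2.4.** *Let $\mathcal Q\subset\mathbb R^d$ be nonempty, closed and convex, and let $0<\sigma<1$. Let $\Pi\subset2\mathbb B$ be a known compact convex set, and $\varphi$ a known continuous function on $\Pi$ with convex sublevel sets. With $O(\log(2/\sigma))$ successive projections onto $\mathcal Q$, one can either conclude that $\Pi\cap\mathcal Q=\emptyset$ or find $w\in\Pi$ with*

$$\operatorname{dist}(w,\mathcal Q)\le\sigma,\qquad\varphi(w)\le\varphi(z)\quad\text{for all }z\in\Pi\cap\mathcal Q.$$

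*Proof.* Put $\rho=\sigma/2$. We maintain a convex body $G$, initially $3\mathbb B$, and a list of recorded points of $\Pi$. Let $W$ be the convex set of points of $\Pi$ at which $\varphi$ is strictly smaller than at every recorded point. At each step, project the centroid $c$ of $G$ onto $\mathcal Q$.

If $\operatorname{dist}(c,\mathcal Q)>\rho$, intersect $G$ with $\{z:\langle c-P_{\mathcal Q}c,z-c\rangle\le0\}$. By (2.1), this half-space contains $\mathcal Q+\rho\mathbb B$.

Otherwise, record a minimizer of $\varphi$ on $\Pi\cap(c+\rho\mathbb B)$, if that set is nonempty. Now $c\notin W+\rho\mathbb B$. Intersect $G$ with a closed half-space that contains $W+\rho\mathbb B$ and has $c$ on its boundary.

By Lemma 2.1(i), after $O(\log(2/\sigma))$ steps $G$ contains no ball of radius $\rho$. But $G$ contains $z+\rho\mathbb B$ for every $z\in W\cap\mathcal Q$, so $W\cap\mathcal Q=\emptyset$. If nothing was recorded, this says that $\Pi\cap\mathcal Q=\emptyset$. Otherwise the best recorded point has the stated properties. □

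Approximating a convex set to accuracy $\eta$ may take order $\eta^{-(d-1)/2}$ points. We save one dimension by allowing a fixed relative error along the rays from a given point. The net argument in the proof is that of [1, 7].

**Lemma 2.5.** *Let $d\ge2$ and let $\mathcal Q\subset\mathbb R^d$ be nonempty, closed and convex. Let $e\in\mathbb R^d$, an invertible matrix $T$ and numbers $\eta,\sigma\in(0,1)$ be given. In $O(\log(2/\sigma))$ rounds of $O(\eta^{-(d-2)/2}\log(2/\eta))$ projections each, one can find a finite set $S\subset\mathcal Q+\sigma\mathbb B$ with the following property. Every $z\in\mathcal Q\cap2\mathbb B$ with $\|T(z-e)\|\le1$ can be written as*

$$z=\lambda w+(1-\lambda)e+\xi,\quad w\in\operatorname{conv}S,\quad|\lambda-1|\le\tfrac1{32},\quad\|T\xi\|\le\eta\|T(z-e)\|+\eta^2.\tag{2.2}$$

*Proof.* Write $v=T(z-e)$ and $\rho_i=(33/32)^i\eta^2/(2\sqrt d)$ for $i\ge0$. The points $z\in2\mathbb B$ with $\|v\|\le1$ are covered by the central cell $\{z\in2\mathbb B:\|v\|_\infty\le\rho_0\}$ and by $O(\log(2/\eta))$ compact convex cells

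$$\Pi=\{z\in2\mathbb B:\rho_i\le\pm v_l=\|v\|_\infty\le\rho_{i+1}\},\qquad1\le l\le d.$$

The set $S$ consists of the points returned by the applications of Lemma 2.4 below, all of which run in parallel.

On the central cell use $\varphi=0$. If the cell meets $\mathcal Q$, the returned point gives (2.2) there with $\lambda=1$, because $2\sqrt d\rho_0=\eta^2$.

On any other cell, put $h(z)=\pm v_l$ and $\pi(z)=v/h(z)$. Then $\pi(z)$ lies in a fixed facet of the cube $[-1,1]^d$. In the hyperplane $E$ of this facet, take the sphere of radius $\sqrt d+1$ about the centre of the facet. This sphere has dimension $d-2$, so it has a $\sqrt\eta$-net of size $O(\eta^{-(d-2)/2})$.

For each net point $g$, apply Lemma 2.4 with $\varphi(z)=\|\pi(z)-g\|$. The sublevel sets are convex, since they are given by $\|v-h(z)g\|\le t\,h(z)$. Suppose that $z\in\Pi\cap\mathcal Q$. Then each application returns a point $w_g$.

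Let $u$ be a unit vector parallel to $E$. There is $t\ge1$ such that $\pi(z)+tu$ lies on the sphere. Choose a net point $g=\pi(z)+tu+\zeta$ with $\|\zeta\|^2\le\eta$. Then

$$\|g-\pi(w_g)\|\le\|g-\pi(z)\|\le t+\langle u,\zeta\rangle+\frac{\|\zeta\|^2}{2t}\le\langle u,g-\pi(z)\rangle+\eta.$$

Hence $\langle u,\pi(w_g)\rangle\ge\langle u,\pi(z)\rangle-\eta$. As $u$ was arbitrary, there are convex weights $\beta_g$ with

$$\Big\|\pi(z)-\sum_g\beta_g\pi(w_g)\Big\|\le\eta.$$

Multiply by $h(z)\le\|T(z-e)\|$ and put $\lambda_g=\beta_gh(z)/h(w_g)$. We obtain

$$\Big\|T\Big(z-e-\sum_g\lambda_g(w_g-e)\Big)\Big\|\le\eta\|T(z-e)\|.$$

Finally, $\lambda=\sum_g\lambda_g$ lies between $32/33$ and $33/32$. Thus (2.2) holds with $w=\lambda^{-1}\sum_g\lambda_gw_g$. □

## 3. Algorithm and convergence

**Assumption 3.1.**

(A1) *$\mathcal C$ is a closed convex subset of the unit ball of $\mathcal H$.*

(A2) *$\|\mathcal A_j\|\le1$, and $\mathcal Q_j\subset\mathbb R^{d_j}$ is closed and convex, where $2\le d_j\le d$.*

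(A3) *$\mathcal F\colon\mathcal H\to\mathcal H$ is a contraction with coefficient $\tau\in[0,1)$, and $\|\mathcal F0\|\le1$.*

(A4) *$\Omega\ne\emptyset$.*

The norm bounds can be arranged whenever a bound on $\|x^*\|$ is known: intersect $\mathcal C$ with a large ball and rescale. The gap in (1.1) then refers to feasible points in that ball.

Fix $\varepsilon\in(0,1)$, and put

$$\mathcal B=I-\mathcal F,\qquad\mu=1-\tau,\qquad\kappa=\varepsilon^2/24,\qquad\mathcal Ax=(\mathcal A_jx)_j.$$

The map $\mathcal B$ is $\mu$-strongly monotone and $2$-Lipschitz, and $\|\mathcal Bx\|\le3$ on $\mathcal C$.

Let $Z_0$ be the set of triples $z=(x,q,y)$, with $x\in\mathcal C$ and $q,y\in\prod_j\mathbb R^{d_j}$, such that

$$q=\mathcal Ax-\kappa y,\qquad\|y\|\le12/\varepsilon,\qquad\langle\mathcal Bx+\mathcal A^*y,u-x\rangle\ge0\quad\forall\,u\in\mathcal C.\tag{3.1}$$

This set is known before any projection is made. The algorithm discards triples that are incompatible with what it learns about the output sets.

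**Algorithm 3.2.**

Step 0. Put $\eta=1/(128\sqrt{dN})$ and $\Delta_k=2^{-k}\cdot48\sqrt N/\varepsilon$ for $k\ge0$. Set $k=0$.

Step 1. Choose $z^0=(x^0,e,y^0)\in Z_k$. If $\Delta_k\le\mu\varepsilon^2/49$, return $x^0$.

Step 2. Obtain matrices $T_j$ from Lemma 2.3, applied with $\Gamma=2\Delta_k$ to
$$X=\{q-e:(x,q,y)\in Z_k\},\qquad Y=\{y:(x,q,y)\in Z_k\}.$$

Step 3. For all $j$ in parallel, obtain $S_j$ from Lemma 2.5, applied to $\mathcal Q_j$, $e_j$, $T_j$, $\eta$ and $\sigma_k=2^{-k}/16$.

Step 4. Let $Z_{k+1}$ consist of the triples $(x,q,y)\in Z_k$ such that, for every $j$:

- $q_j$ has a representation (2.2) with respect to $S_j$, $e_j$ and $T_j$;
- $\langle y_j,w-q_j\rangle\le\sigma_k\|y_j\|$ for all $w\in S_j$.

Step 5. Increase $k$ by one and return to Step 1.

**Remark 3.3.** Only Step 3 uses projections. The other steps involve known data only, but we do not claim that they can be carried out efficiently.

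For $z=(x,q,y)$ and $z'=(x',q',y')$, define

$$D_j(z,z')=\langle y'_j,q'_j-q_j\rangle.$$

**Proposition 3.4.** *Under Assumption 3.1, the following statements hold.*

(i) *For all $z,z'\in Z_0$,*
$$\sum_j\big(D_j(z,z')+D_j(z',z)\big)\le-\mu\|x-x'\|^2.\tag{3.2}$$

(ii) *There is $z^\kappa=(x^\kappa,q^\kappa,y^\kappa)\in Z_0$ with $q^\kappa_j=P_{\mathcal Q_j}\mathcal A_jx^\kappa$ for all $j$. Every $x\in\mathcal C$ with $\|x-x^\kappa\|\le\varepsilon/7$ is an $\varepsilon$-solution.*

(iii) *Algorithm 3.2 is well defined. Every $Z_k$ contains $z^\kappa$, and*
$$\sum_j|D_j(z,z')|\le\Delta_k\quad\text{for all }z,z'\in Z_k.\tag{3.3}$$
*If $k\ge1$, then also $\mu\|x-x'\|^2\le\Delta_k$ for all $z,z'\in Z_k$.*

*Proof.* (i) The left side of (3.2) equals

$$\langle y-y',q-q'\rangle=\langle y-y',\mathcal A(x-x')\rangle-\kappa\|y-y'\|^2.$$

Add the variational inequalities in (3.1) for $z$ and $z'$. This bounds the first term on the right by $-\langle\mathcal Bx-\mathcal Bx',x-x'\rangle\le-\mu\|x-x'\|^2$.

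(ii) The operator $\mathcal B+\kappa^{-1}\sum_j\mathcal A_j^*(I-P_{\mathcal Q_j})\mathcal A_j$ is Lipschitz and strongly monotone. Its variational inequality on $\mathcal C$ therefore has a solution $x^\kappa$. Define $q^\kappa$ as in the statement, and put $y^\kappa=(\mathcal Ax^\kappa-q^\kappa)/\kappa$. For $u\in\Omega$, (2.1) gives

$$\langle\mathcal Bx^\kappa,x^\kappa-u\rangle\le\langle y^\kappa,\mathcal Au-q^\kappa\rangle-\kappa\|y^\kappa\|^2\le-\kappa\|y^\kappa\|^2.$$

Thus $\kappa\|y^\kappa\|^2\le6$, so $\|y^\kappa\|\le12/\varepsilon$ and $z^\kappa\in Z_0$. The residual of $x^\kappa$ is at most $\kappa\|y^\kappa\|\le\varepsilon/2$, and its gap is nonpositive. On $\mathcal C$ the residual is $1$-Lipschitz and the gap is $7$-Lipschitz. This proves (ii).

(iii) Every triple in $Z_0$ satisfies $\|q_j\|\le2$ and

$$\sum_j\|y_j\|\le12\sqrt N/\varepsilon=\Delta_0/4.\tag{3.4}$$

Hence (3.3) holds for $k=0$. Suppose that it holds for $k$ and that $z^\kappa\in Z_k$. Since

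$$\langle y'_j,q_j-e_j\rangle=D_j(z^0,z')-D_j(z,z'),$$

Lemma 2.3 applies in Step 2.

The point $q_j^\kappa$ belongs to $\mathcal Q_j\cap2\mathbb B$, and $\|T_j(q_j^\kappa-e_j)\|\le1$. So $z^\kappa$ passes the first test in Step 4. It passes the second by (2.1), because $S_j\subset\mathcal Q_j+\sigma_k\mathbb B$. Thus $z^\kappa\in Z_{k+1}$.

Let $z,z'\in Z_{k+1}$, and write $q_j=\lambda_jw_j+(1-\lambda_j)e_j+\xi_j$ as in (2.2). The second test for $z'$ extends to $\operatorname{conv}S_j$, so

$$\begin{aligned}D_j(z,z')&=\lambda_j\langle y'_j,q'_j-w_j\rangle+(1-\lambda_j)D_j(z^0,z')-\langle y'_j,\xi_j\rangle\\&\ge-2\sigma_k\|y'_j\|-\tfrac1{32}|D_j(z^0,z')|-\|T_j^{-1}y'_j\|\,\|T_j\xi_j\|.\end{aligned}$$

By Step 2 and (2.2),

$$\Big(\sum_j\|T_j^{-1}y'_j\|^2\Big)^{1/2}\le4\sqrt{dN}\,\Delta_k,\qquad\Big(\sum_j\|T_j\xi_j\|^2\Big)^{1/2}\le\eta+\eta^2\sqrt N\le2\eta.$$

Combining these bounds with (3.3) and (3.4), we get

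$$\sum_j\max\{-D_j(z,z'),0\}\le\frac{\Delta_k}{32}+\frac{\Delta_k}{32}+\frac{\Delta_k}{16}=\frac{\Delta_k}8.$$

The same holds with $z$ and $z'$ interchanged. The $2N$ numbers in (3.2) thus have negative parts of total size at most $\Delta_k/4$. Their sum is at most $-\mu\|x-x'\|^2$. Therefore $\mu\|x-x'\|^2\le\Delta_k/4$, and the sum of their absolute values is at most $\Delta_k/2=\Delta_{k+1}$. □

**Theorem 3.5.** *Under Assumption 3.1, Algorithm 3.2 returns an $\varepsilon$-solution after $O(L^2)$ rounds. Each round uses*

$$O\big(N^{(d_j-2)/4}\log(2N)\big)$$

*projections onto $\mathcal Q_j$. The total number of projections is $O(N^{(d+2)/4}L^3)$. As $\varepsilon\to0$, the returned points converge strongly to the solution $x^*$ of* (VIP).

*Proof.* The algorithm stops at some $k$ with $1\le k=O(L)$. By Proposition 3.4, the returned point is within $\varepsilon/7$ of $x^\kappa$, so it is an $\varepsilon$-solution. By Lemma 2.5, iteration $k$ takes $O(k+1)$ rounds of the stated size.

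For any $\varepsilon$-solution $x$,

$$\mu\|x-x^*\|^2\le\langle\mathcal Bx-\mathcal Bx^*,x-x^*\rangle\le\varepsilon+\langle\mathcal Bx^*,x^*-x\rangle.$$

Along any sequence $\varepsilon\to0$, the returned points are bounded and their weak cluster points belong to $\Omega$. By (VIP), the last inner product has nonpositive upper limit. This gives strong convergence. □

To measure the price of parallelism we need the sequential cost in the same model. The next theorem is an analogue of the result of [6]. Its proof uses Fitzpatrick's linearization of monotonicity [8].

**Theorem 3.6.** *Under Assumption 3.1, an $\varepsilon$-solution can be found with $O(NL)$ successive projections.*

*Proof.* To $z\in Z_0$ associate $\hat z=(q,y,s)\in\mathbb R^M$, where $s_j=\langle q_j,y_j\rangle$ and $M\le(2d+1)N$. Let $G_0$ be the convex hull of these points. The formula $D_j=s'_j-\langle y'_j,q_j\rangle$ extends $D_j$ to a function on $G_0\times G_0$ that is affine in each argument. Put

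$$\delta=\frac{\mu\varepsilon^2}{98N(M+2)}.$$

We maintain a convex set $G\subset G_0$ that contains $\hat z^\kappa$ and has the same dimension as $G_0$. Let $c=(q,y,s)$ be its centroid. Write $c$ as a convex combination of points $\hat z$, and let $\bar x\in\mathcal C$ be the corresponding combination of their $x$-components.

By Lemma 2.1(ii), $c+(c-\hat z^\kappa)/(M+1)$ lies in the relative interior of $G$. So $c$ has a second representation in which $\hat z^\kappa$ has weight at least $1/(M+2)$. Averaging (3.2) over the two representations yields

$$2\sum_jD_j(c,c)\le-\frac{\mu}{M+2}\|\bar x-x^\kappa\|^2.$$

If $D_j(c,c)\ge-\delta$ for all $j$, then $\|\bar x-x^\kappa\|\le\varepsilon/7$, and we return $\bar x$.

Otherwise choose $j$ with $D_j(c,c)<-\delta$. Compute $u=P_{\mathcal Q_j}(q_j+y_j)$ and $v=q_j+y_j-u$. Consider the affine function

$$\phi(q',y',s')=s'_j-\langle u,y'_j\rangle-\langle v,q'_j\rangle+\langle u,v\rangle.$$

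By (2.1), $\phi(\hat z^\kappa)=\langle q_j^\kappa-u,y_j^\kappa-v\rangle\ge0$. On the other hand, $\phi(c)=D_j(c,c)-\|q_j-u\|^2<-\delta$. Replace $G$ by $G\cap\{\phi\ge\phi(c)\}$.

Since $\mathcal Q_j$ meets $2\mathbb B$, we have $\|u\|,\|v\|=O(1/\varepsilon)$. Hence $|\phi|\le K\varepsilon^{-2}$ on $G_0$ for an absolute constant $K\ge1$. Every cut therefore retains $(1-\alpha)\hat z^\kappa+\alpha G_0$, where $\alpha=\delta\varepsilon^2/K$. By Lemma 2.1(i), there are $O(M\log(1/\alpha))=O(NL)$ cuts. □

## 4. A matching lower bound

**Theorem 4.1.** *For each $d\ge3$ there is $c>0$ with the following property. Let $N\ge2$ and $n\ge1$ satisfy $n\log N\le cN^{1/3}$. Suppose that a randomized algorithm uses at most $n$ rounds and $W$ projections. Suppose also that, on every problem satisfying Assumption 3.1 with $N$ sets in $\mathbb R^d$, it returns with probability at least $2/3$ a point of $\mathcal C$ with residual at most $1/N$. Then*

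$$W\ge c\,N^{(d+2)/4}(n\log N)^{-(3d-2)/4}.$$

*This holds even if only problems with $\mathcal F=0$ are considered.*

We encode pointer chasing, a standard source of lower bounds on rounds (see [15]). Each pointer is spread over many sets by Shamir's secret sharing [18], so that reading it in advance is expensive. The difficulty is that a small admixture of wrong pointers can move a point into the interior of a set and conceal a violation. A polynomial design [16] limits this effect by ensuring that two pointers share few sets.

*Proof.* **Step 1: parameters.** There is $c_1=c_1(d)\in(0,1/2)$ such that, for every $r$, there are $r$ unit vectors in $\mathbb R^{d-1}$ with pairwise squared distances greater than $8h$, where

$$h=c_1r^{-2/(d-2)}.$$

Put $\nu=n+1$ and $\Lambda=\nu\log N$. Let $p$, and then $r$, be the largest powers of two satisfying

$$2d\Lambda p^2\le N,\qquad r\le\Big(\frac{c_1p}{4d^2\Lambda}\Big)^{(d-2)/2}.\tag{4.1}$$

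If $c$ is small enough, these powers exist, $p\ge2$, $r\ge8$ and $\Lambda\ge3$.

Let $m=pr=2^k$. Since $r\le p^d$ and $p^2\le N$, we have $k\le d\log N$. Consequently

$$2k\nu p^2\le N,\qquad hp\ge4kd\nu.\tag{4.2}$$

Let $\mathbb F$ be the field with $m$ elements, and let $J=\mathbb F_p\times\mathbb F_p$, where $\mathbb F_p$ is the field with $p$ elements. Choose $r$ polynomials over $\mathbb F_p$ of degree at most $d$ with zero constant term, and add to each of them all $p$ constants. Label the resulting $m$ graphs as $J_a\subset J$, $a\in\mathbb F$. Then

$$|J_a|=p,\qquad|J_a\cap J_b|\le d\quad(a\ne b),$$

and each $j\in J$ belongs to exactly $r$ graphs. For each $j$, label the $r$ unit vectors above as $u_{j,a}$, where $a$ runs over the elements with $j\in J_a$.

Fix an injection of $\mathbb F_p$ into $\mathbb F\setminus\{0\}$, and let $t_j$ be the image of the first coordinate of $j$. For each $a$, the elements $t_j$, $j\in J_a$, are distinct.

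Finally, encode $b\in\mathbb F$ by a word $\chi(b)\in\{0,1\}^{2k}$, consisting of a $k$-bit label of $b$ followed by its complement. Each word has exactly $k$ zeros. If $b\ne b'$, some $i$ satisfies $\chi_i(b)=1$ and $\chi_i(b')=0$.

**Step 2: the output sets.** Let $\mathcal P$ be the set of polynomials over $\mathbb F$ of degree at most $p/2$. Choose $P_{\ell,a}\in\mathcal P$ independently and uniformly for $1\le\ell\le\nu$ and $a\in\mathbb F$. For $1\le\ell\le\nu$, $j\in J$ and $1\le i\le2k$, let $\mathcal Q_{\ell,j,i}$ be the cone of all $(v,t)\in\mathbb R^{d-1}\times\mathbb R$ such that $\|v\|\le t$ and

$$\langle u_{j,a},v\rangle\le(1-h)t\quad\text{whenever }j\in J_a\text{ and }\chi_i(P_{\ell,a}(t_j))=0.\tag{4.3}$$

By (4.2) there are at most $N$ such sets. Add copies of $\mathbb R^d$, with zero operators, to obtain exactly $N$.

Let $K=\{(v,t):\|v\|\le t\}$. For fixed $j$, the caps

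$$K_a=\{(v,t)\in K:\langle u_{j,a},v\rangle\ge(1-h)t\}$$

meet only at the origin. Indeed, a nonzero point of $K_a$ satisfies $\|v/t-u_{j,a}\|^2\le2h$.

We claim that a projection onto $\mathcal Q_{\ell,j,i}$ can be computed from at most one value $P_{\ell,a}(t_j)$, where $a$ is determined by the query. First project the query onto $K$, obtaining $w$. If $w=0$ or $w$ lies in no cap, then $w$ is the answer. Otherwise $w$ lies in exactly one cap $K_a$, and we read $P_{\ell,a}(t_j)$.

If the inequality (4.3) for $a$ is absent, the answer is again $w$. If it is present, project the query onto the intersection of $K$ with that half-space. The result lies on the bounding hyperplane, since otherwise it would be the projection onto $K$. It therefore lies in $K_a$ and satisfies all the other inequalities. This proves the claim.

**Step 3: the known data.** Let $\mathcal H$ be the product of one copy of $\mathbb R^d$ for each $(\ell,j,i)$, and let the operators be the coordinate maps.

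A *path* is a sequence $\omega=(g_1,\dots,g_\nu)\in\mathcal P^\nu$. Its *pointers* are $a_1=0$ and $a_{\ell+1}=g_\ell(0)$. Define $X(\omega)\in\mathcal H$ by

$$X_{\ell,j,i}(\omega)=\begin{cases}\big([1-h+h\chi_i(g_\ell(t_j))]\,u_{j,a_\ell},\ 1\big),&j\in J_{a_\ell},\\0,&j\notin J_{a_\ell}.\end{cases}$$

Put

$$\mathcal C=(2N)^{-1/2}\operatorname{conv}\{X(\omega):\omega\in\mathcal P^\nu\}.$$

This polytope lies in the unit ball and does not depend on the polynomials $P_{\ell,a}$.

The *true path* $\omega^*$ is defined recursively by $g^*_\ell=P_{\ell,a^*_\ell}$. Each nonzero component of $X(\omega^*)$ lies in the cap of its pointer, and satisfies the inequality for that cap if it is present. So it belongs to its output set. As the output sets are cones, $\Omega\ne\emptyset$.

**Step 4: a nearly feasible point determines the last pointer.** Let $x\in\mathcal C$ have residual at most $1/N$. Choose any distribution on paths with $\mathbb EX(\omega)=\sqrt{2N}\,x$. Every component of this mean is within $\delta=\sqrt{2/N}$ of its output set. Under this distribution, put

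$$\gamma_\ell=\Pr(a_\ell\ne a^*_\ell),\qquad\beta_\ell=\Pr(a_\ell=a^*_\ell,\ g_\ell\ne g^*_\ell).$$

Then $\gamma_1=0$ and $\gamma_{\ell+1}\le\gamma_\ell+\beta_\ell$.

Fix $\ell$, and consider the $kp$ pairs $(j,i)$ with $j\in J_{a^*_\ell}$ and $\chi_i(g^*_\ell(t_j))=0$. For each of them, the functional

$$\psi_j(v,t)=\langle u_{j,a^*_\ell},v\rangle-(1-h)t$$

has norm at most $2$ and is nonpositive on $\mathcal Q_{\ell,j,i}$. Let $\Psi(\omega)$ be the sum of $\psi_j(X_{\ell,j,i}(\omega))$ over these pairs. Then $\mathbb E\Psi\le2kp\delta$. There are three cases for a path $\omega$.

- If $a_\ell=a_\ell^*$ and $g_\ell=g^*_\ell$, then $\Psi=0$.
- If $a_\ell=a_\ell^*$ and $g_\ell\ne g^*_\ell$, the terms of $\Psi$ equal $h\chi_i(g_\ell(t_j))$. The two polynomials differ at $t_j$ for at least $p/2$ indices $j\in J_{a^*_\ell}$, so $\Psi\ge hp/2$.
- If $a_\ell\ne a^*_\ell$, at most $kd$ terms are nonzero and each is at least $-2$, so $\Psi\ge-2kd$.

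It follows that $\frac{hp}2\beta_\ell\le2kd\gamma_\ell+2kp\delta$. By (4.1), $p\delta\le(d\Lambda)^{-1/2}\le1/3$. Using (4.2), we obtain

$$\gamma_{\ell+1}\le\Big(1+\frac1\nu\Big)\gamma_\ell+\frac1{9\nu}.$$

Thus $\gamma_{\nu+1}\le\mathrm e/9<1/2$. In every representation of $x$, the majority value of the last pointer is therefore $a^*_{\nu+1}$. It can be recovered without further projections.

**Step 5: the last pointer is expensive.** Put $f(\ell,a)=P_{\ell,a}(0)$. This is a uniformly random table, and $a^*_{\ell+1}=f(\ell,a^*_\ell)$. We simulate the algorithm using look-ups in $f$.

By Step 2, each projection requests at most one polynomial value, at a nonzero point. The values of $P_{\ell,a}$ at any $p/2$ nonzero points are independent, uniform, and independent of $f(\ell,a)$. So long as at most $p/2$ distinct values of this polynomial have been requested, counting the current round, answer new requests with fresh uniform values. In the first round in which this number is exceeded, look up $f(\ell,a)$. Then draw $P_{\ell,a}$ uniformly, subject to this constant term and the answers already given.

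This simulation reproduces the joint law of $f$ and the algorithm's answers. It uses at most $n$ rounds and $2W/p$ look-ups, and never repeats a look-up. By Step 4 it finds $a^*_{\nu+1}$ with probability at least $2/3$.

Generate $f$ as follows. Take a uniform table $f_0$ and independent uniform elements $a^*_2,\dots,a^*_{\nu+1}$, with $a_1^*=0$. Let $f_t$ be obtained from $f_0$ by writing $a^*_{\ell+1}$ in position $(\ell,a^*_\ell)$ for every $\ell\le t$. Then $f=f_\nu$ is uniform and has the indicated pointers.

Consider the modified run in which round $t$ is answered from $f_t$. Its requests in round $t$ are independent of $a^*_{t+1},\dots,a^*_{\nu+1}$. Each such request therefore has probability at most $1/m$ of being a position $(\ell,a^*_\ell)$ with $\ell>t$. If no request is such a position, the modified run coincides with the true run. Moreover, the output of the modified run is independent of $a^*_{n+2}=a^*_{\nu+1}$. Hence

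$$\frac23\le\frac{2W/p+1}{m}.$$

Since $m\ge16$, this gives $W\ge pm/4=p^2r/4$. By the maximality of $p$ and $r$ in (4.1),

$$W\ge c_2\,p^{(d+2)/2}\Lambda^{-(d-2)/2}\ge c_3\,N^{(d+2)/4}\Lambda^{-(3d-2)/4},$$

where $c_2,c_3>0$ depend only on $d$. As $\Lambda\le2n\log N$, the theorem follows. □

**Remark 4.2.** For any $d\ge2$, $N\ge2$ and any number of rounds, reaching residual $1/N$ with probability $2/3$ requires at least $N/3$ projections. Take $\mathcal C=[-1,1]$ and $\mathcal A_jx=(x,0,\dots,0)$. Let one randomly chosen output set be $\{v_1\ge1\}$ or $\{v_1\le-1\}$, with equal probability, and let the others be $\mathbb R^d$. With $W$ projections, the success probability is at most $1/2+W/(2N)$.

## 5. Corollaries

In this section $d\ge2$ and $\tau<1$ are fixed, and costs are worst-case costs over the problems satisfying Assumption 3.1. The upper bounds are deterministic. The lower bounds also hold for randomized algorithms with success probability at least $2/3$.

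**Corollary 5.1.** *Fix $a>2$ and let $N\to\infty$. Among algorithms using at most $(\log N)^a$ rounds, the least number of projections needed for a $(1/N)$-solution is $N^{(d+2)/4}$, up to powers of $\log N$. Without a limit on rounds, it is $N$ up to a factor of order $\log N$.*

*Proof.* The upper bounds are Theorems 3.5 and 3.6. The lower bounds are Theorem 4.1 and Remark 4.2. □

**Corollary 5.2.** *Suppose that each round may contain at most $b\ge1$ projections onto each set.*

(i) *An $\varepsilon$-solution can be found in $O\big(\lceil N^{(d-2)/4}\log(2N)/b\rceil L^2\big)$ rounds.*

(ii) *If $d\ge3$ and $N\ge2$, reaching residual $1/N$ requires at least*

$$\frac{c}{\log N}\Big(\frac{N^{(d-2)/4}}{b}\Big)^{4/(3d+2)}$$

*rounds, where $c=c(d)>0$.*

*Proof.* For (i), split each round of Algorithm 3.2 into smaller ones. For (ii), apply Theorem 4.1 with $W=nbN$. If its hypothesis on $n$ fails, the conclusion still holds, because $(d-2)/(3d+2)<1/3$. □

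The case $b=1$ is the setting of [4, 17, 20]. For planar output sets, $O(L^3)$ rounds suffice. In dimension three, order $N^{1/11}/\log N$ rounds are necessary, however the step sizes and the selection rule are chosen. The exponent in this lower bound tends to $1/3$ as $d\to\infty$.

## 6. An application to discrete optimal control problems

Consider the problem

$$\begin{gathered}\text{minimize }\sum_{i=0}^{T-1}\|u_i\|^2\quad\text{subject to}\quad x_0=0,\quad x_{i+1}=E_ix_i+G_iu_i,\\u_i\in U_i\subset\mathbb R^{d_u},\qquad x_{i+1}\in X_{i+1}\subset\mathbb R^{d_x}\qquad(0\le i<T).\end{gathered}\tag{6.1}$$

The matrices are known, and the closed convex sets $U_i$ and $X_i$ are given by their projections. The problem in [20, Section 6] is the case in which only the terminal state is constrained. Put $\theta(k)=\max\{k-2,0\}/4$.

**Corollary 6.1.** *Suppose that* (6.1) *is feasible and that a bound $R>0$ on the Euclidean norm of its optimal control–state sequence is known. Let $0<\varepsilon<1$. In $O(\log^2(2T/\varepsilon))$ rounds one can find a sequence that satisfies the dynamics exactly, lies within $\varepsilon R$ of every constraint set, and has cost at most the optimal cost plus $3\varepsilon R^2$.*

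*Each round uses $O(T^{\theta(d_u)}\log(2T))$ projections onto each control set and $O(T^{\theta(d_x)}\log(2T))$ onto each state set. The constants depend only on $d_u$ and $d_x$.*

*Proof.* Rescale so that $R=1$. Let $\mathcal H$ be the space of sequences $w=(\mathbf u,\mathbf x)$, and let $\mathcal C$ consist of the sequences in the unit ball that satisfy the dynamics. Use the $2T$ coordinate maps as operators, and put

$$\mathcal F(\mathbf u,\mathbf x)=(0,(1-\varepsilon)\mathbf x).$$

Assumption 3.1 holds with $1-\tau=\varepsilon$. Theorem 3.5 gives an $\varepsilon$-solution $w$ within the stated bounds.

The map $I-\mathcal F$ is the gradient of the convex function $\frac12(\|\mathbf u\|^2+\varepsilon\|\mathbf x\|^2)$. Applying the gap inequality in (1.1) to the optimal sequence $(\mathbf u^*,\mathbf x^*)\in\Omega$ gives

$$\|\mathbf u\|^2+\varepsilon\|\mathbf x\|^2\le\|\mathbf u^*\|^2+\varepsilon\|\mathbf x^*\|^2+2\varepsilon\le\|\mathbf u^*\|^2+3\varepsilon.\qquad\square$$

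No stability, controllability or Slater condition is used. When only the terminal state is constrained, the other state sets can be omitted. The total number of projections is then $O(T\log^3(2T/\varepsilon))$ whenever $d_u\le2$ and $d_x\le6$.

## 7. Conclusion

For $N$ output sets of fixed dimension $d\ge2$, restricting an algorithm to polylogarithmically many rounds multiplies the worst-case number of projections at accuracy $1/N$ by $N^{(d-2)/4}$, up to logarithmic factors. In the upper bound this exponent has two sources. A suitable choice of norms reduces the required relative accuracy to order $N^{-1/2}$, and this accuracy is needed only for central projections of the sets, whose boundaries have dimension $d-2$.

Our results count projections only, and we do not know whether the parallel bound can be attained with polynomial arithmetic cost. The lower bound uses a general polytope $\mathcal C$, so it does not show that Corollary 6.1 is optimal for control problems. The exact number of rounds for $d\ge3$ with one projection per set also remains open.

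## References

[1] E. M. Bronshteyn and L. D. Ivanov, *The approximation of convex sets by polyhedra*, Siberian Math. J. **16** (1975), 852–853.

[2] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford, *Complexity of highly parallel non-smooth convex optimization*, Adv. Neural Inf. Process. Syst. **32** (2019).

[3] C. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Problems **18** (2002), 441–453.

[4] Y. Censor, T. Elfving, N. Kopf and T. Bortfeld, *The multiple-sets split feasibility problem and its applications for inverse problems*, Inverse Problems **21** (2005), 2071–2084.

[5] L. Condat, G. Malinovsky and P. Richtárik, *Distributed proximal splitting algorithms with rates and acceleration*, Front. Signal Process. (2022), arXiv:2010.00952.

[6] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye, *Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity*, Adv. Neural Inf. Process. Syst. **35** (2022).

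[7] R. M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory **10** (1974), 227–236.

[8] S. Fitzpatrick, *Representing monotone operators by convex functions*, Proc. Centre Math. Anal. Austral. Nat. Univ. **20** (1988), 59–65.

[9] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math. **10** (1960), 1257–1261.

[10] D. S. Hochbaum and J. G. Shanthikumar, *Convex separable optimization is not much harder than linear optimization*, J. ACM **37** (1990), 843–862.

[11] A. Yu. Levin, *On an algorithm for the minimization of convex functions*, Soviet Math. Dokl. **6** (1965), 286–290.

[12] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. **241** (2000), 46–55.

[13] A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, J. Complexity **10** (1994), 451–463.

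[14] D. J. Newman, *Location of the maximum on unimodal surfaces*, J. ACM **12** (1965), 395–398.

[15] N. Nisan and A. Wigderson, *Rounds in communication complexity revisited*, SIAM J. Comput. **22** (1993), 211–219.

[16] N. Nisan and A. Wigderson, *Hardness vs randomness*, J. Comput. System Sci. **49** (1994), 149–167.

[17] S. Reich, T. M. Tuyen and M. T. N. Ha, *The split feasibility problem with multiple output sets in Hilbert spaces*, Optim. Lett. **14** (2020), 2335–2353.

[18] A. Shamir, *How to share a secret*, Comm. ACM **22** (1979), 612–613.

[19] M. Sion, *On general minimax theorems*, Pacific J. Math. **8** (1958), 171–176.

[20] N. T. T. Thuy and N. T. Nghia, *A parallel algorithm for generalized multiple-set split feasibility with application to optimal control problems*, Taiwanese J. Math. **26** (2022), 1069–1092.
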